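# The price of a composite null in anytime-valid simulation-based testing

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the testing problem $H_0: Q\in\operatorname{conv}\{P_{0,1},\dots,P_{0,L}\}$ vs. $H_1: Q=P_1$, where the null distributions can only be simulated. For $L=1$, Forré and Brenner construct a test martingale that uses $K$ fresh simulations per observation and loses $O(1/K)$ of the optimal e-power. They leave composite hypotheses open. We show that their guarantee does not extend: already for $L=2$ there are instances where every conditional e-variable with at most $K$ simulations loses order $K^{-2/3}$, even after perfect training. For every $L\ge2$ we determine, up to universal constants, the worst-case number of simulations needed for a loss $\epsilon$. The answer differs for fixed designs, adaptive designs with a cap, and designs with a bounded mean. The last kind recovers the rate $1/K$, through an e-variable built from a queueing recursion. We also give sharp asymptotic constants and a criterion for which exponent occurs.

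## 1 Introduction

A collider search rarely has a single background model. Detector calibrations and generator settings are uncertain, so the background is simulated at a nominal setting and at a list of systematic variations, see [1]. A discovery has to exclude all of them. The null hypothesis is then given by $L$ simulators without accessible densities, and each simulation is expensive.

For a single simulator $P_0$, Forré and Brenner [2] learn a score $h\ge0$. For each observation $X$ they draw fresh $Z_1,\dots,Z_K\sim P_0$, and they multiply the conditional e-variables
$$E^{(K,h)}=\frac{(K+1)\,h(X)}{h(X)+h(Z_1)+\dots+h(Z_K)}.\tag{1}$$
With the ideal score, the e-power falls short of $\mathrm{KL}(P_1\|P_0)$ by a penalty of at most $\log(1+\chi^2/(K+1))$, where $\chi^2=\chi^2(P_1\|P_0)$. Formula (1) is the soft-rank e-variable of [3], and related bounds appear in [4, 5, 6].

For $L=1$ there is little room for improvement. The growth-optimal e-variable for fixed $K$ is known from Turner, Ly and Grünwald [7, Theorem 1], and for bounded likelihood ratios its penalty is asymptotic to $\chi^2/(2K)$.

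Composite hypotheses are the first open direction named in [2]. Valid constructions that simulate from each member of the null are given in [4, 5]. Zhao [8] bounds the simulation cost of a different task, calibrating a fixed-sample critical value under nuisance parameters. We know of no earlier result on the optimal penalty for a composite null.

In this paper we establish three things: 1.) with a bounded number of simulations per observation, the penalty $O(1/K)$ is in general unattainable for $L\ge2$; 2.) our lower bounds are tight, simultaneously in the penalty, the number of simulators and the size of the likelihood ratio; and 3.) a random number of simulations with mean $K$ restores the rate $1/K$.

Several of our tools have earlier sources. The obstruction is that a maximum of means is not differentiable, which is known to prevent unbiased estimation, see [9, 10]. The lower bounds use the mixture method, see [11], and change of measure under adaptive sampling, see [12]. Sequentially stopped simulation is used for Monte Carlo tests in [13, 14] and for Bernoulli factories in [15]. The validity proof of our new e-variable is Garsia's argument for the maximal ergodic theorem [16], applied to Lindley's recursion [17].

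## 2 Conditional e-variables from several simulators

All distributions live on a measurable space $\Omega$. For weights $w$ in the simplex, put $P_{0,w}:=\sum_lw_lP_{0,l}$, and assume
$$G:=\inf_w\mathrm{KL}(P_1\|P_{0,w})<\infty.$$
If all densities were known, the best e-variable would be $h^*=dP_1/dP^*$, where $P^*$ is a minimizing mixture. Its e-power is $G$, see Theorem A.1.

**Definition 1 (Valid procedures).** A *procedure* sees an observation $X$ and an independent random seed. It sequentially chooses simulators $A_1,A_2,\dots\in[L]$ and receives fresh draws $Z_1,Z_2,\dots$ from them. At a stopping time $N$ it outputs $E\ge0$, with $E:=0$ if $N=\infty$.

Write $\mathbb E_{Q,R}$ for the expectation when $X\sim Q$ and the simulators have laws $R=(R_1,\dots,R_L)$. The procedure is *valid* if
$$\mathbb E_{R_l,R}[E]\le1\qquad\text{for all }R\text{ and all }l\in[L].$$
By linearity, the same then holds for every $Q\in\operatorname{conv}R$.

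Validity for all $R$ is the guarantee that (1) has for $L=1$: the type-I error does not depend on the success of training. For its *power*, a procedure may be tuned with exact knowledge of $P_1,P_{0,1},\dots,P_{0,L}$. Our lower bounds therefore cover any amount of training. Valid procedures, each chosen on the basis of the past, multiply to a test supermartingale, and Ville's inequality gives anytime validity.

We write $\mathbb P_1$ for the law under $X\sim P_1$ and the actual simulators, and $\mathbb E$ for its expectation.

**Definition 2 (Budgets and penalty).** A procedure has

- *fixed budget* $K$ if it calls simulator $l$ a deterministic number $k_l$ of times, with $\sum_lk_l\le K$;
- *capped budget* $K$ if $N\le K$ always;
- *mean budget* $K$ if $\mathbb E[N]\le K$.

Its *penalty* is $G-\mathbb E[\log E]$. The infimal penalties of valid procedures in the three classes are denoted by
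$$\Delta_{\rm fix}(K)\ge\Delta_{\rm cap}(K)\ge\Delta_{\rm mean}(K).$$

**Notation 3 (Tied instances).** An instance is *tied* if all $P_{0,l}$ equal one distribution $P_0\ne P_1$. This models systematic variations that turn out to have no effect. We then put $r:=dP_1/dP_0=h^*$ and $\chi^2:=\mathbb E_{P_0}[(r-1)^2]$.

All our lower bounds start from the following standard argument.

**Lemma 4 (Change of measure, see Proof B.1).** Consider finitely many configurations $(Q^j,R^j)$ with $Q^j\in\operatorname{conv}R^j$, and prior weights $\pi_j$. Suppose that $f_j:=dQ^j/dP^*$ and $f_{j,l}:=dR^j_l/dP_{0,l}$ exist and take values in $[\frac12,\frac32]$. Put
$$\Lambda^j:=\prod_{i\le N}f_{j,A_i}(Z_i),\qquad F:=\sum_j\pi_jf_j(X)\Lambda^j .$$
Then every valid procedure with $\mathbb E[N]<\infty$ has penalty at least $\mathbb E[\log F]$.

## 3 Construction of e-variables and matching lower bounds

The obvious extension of (1) is the minimum of $L$ such e-variables, one for each simulator. In a tied instance it divides $r(X)$ by the largest of $L$ noisy averages, and that maximum has a bias of order $K^{-1/2}$.

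We can avoid the noise by using the simulations only to decide whether a stake is paid out. Let $a:\Omega\to[0,\infty)$ be measurable, let $U$ be uniform on $(0,1)$, and let $Z_{l,1},Z_{l,2},\dots$ be draws from simulator $l$. Define
$$\tau_l:=\inf\Big\{n\ge0:\ 1+\sum_{i=1}^n\big(1-a(Z_{l,i})\big)\ge U a(X)\Big\},\qquad E:=a(X)\,\mathbf 1\{\max_l\tau_l<\infty\}.\tag{2}$$
One can picture a server that performs one unit of work per step. It starts with the workload $Ua(X)$, each simulation adds $a(Z_{l,i})$, and the stake is paid if the queue empties.

**Theorem 5 (A noiseless e-variable, see Proof B.2).** Procedure (2) is valid for every $a$. Let $\epsilon>0$ and $a=e^{-\epsilon}h$, where $\mathbb E_{P_{0,l}}[h]\le1$ for all $l$. Then
$$E=e^{-\epsilon}h(X)\quad\mathbb P_1\text{-a.s.},\qquad \mathbb E[N]\le\frac{L\,\mathbb E_{P_1}[h]}{2(e^\epsilon-1)}.$$
In a tied instance with $h=r$, the factor $\mathbb E_{P_1}[h]$ can be replaced by $\chi^2$, so that
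$$\Delta_{\rm mean}(K)\le\log\Big(1+\frac{L\chi^2}{2K}\Big).$$

**Remark 6 (Termination).** With a badly normalized score, (2) may never stop. The variant $\eta+(1-\eta)a(X)\mathbf 1\{\max_l\tau_l\le n\}$ is valid and always stops. By monotone convergence, it recovers the e-power of (2) as $n\to\infty$ and then $\eta\to0$.

Procedure (2) occasionally makes a very long run of simulations. The next theorem shows that, for fixed $L\ge 2$, such runs are necessary for the rate $1/K$.

**Theorem 7 (Lower bounds, see Proof B.4).** Consider a tied instance with $L\ge2$ and $r\le B$, and let $0<\epsilon\le\chi^2/(8B)$. Every valid procedure with penalty at most $\epsilon$ and budget $K$ satisfies
$$\begin{aligned}
K&\ge\frac{L\chi^2}{16\,\epsilon}&&\text{(mean budget)},\\
K&\ge\frac{\chi^2}{1920\,\epsilon^2}\log\big(1+L\sqrt\epsilon\big)&&\text{(capped budget)},\\
K&\ge\frac{L\chi^2}{15360\,\epsilon^2}\log\big(1+\sqrt{L\epsilon}\big)&&\text{(fixed budget)}.
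\end{aligned}$$

For the last two bounds, we tilt one randomly chosen simulator towards $P_1$ by an amount $s$ and tilt the others slightly away. Data from the chosen simulator then gain order $s$. The tilts cancel on average, so for fixed $L$ and small $Ks^2$ the simulations carry only order $K^2s^4$ of information against this mixture. Balancing the two terms gives $s\asymp K^{-2/3}$.

To state the matching constructions, put
$$\Phi_{\rm mean}:=\frac L\epsilon,\qquad \Phi_{\rm cap}:=\frac L\epsilon+\frac{\log(1+L\sqrt\epsilon)}{\epsilon^2},\qquad \Phi_{\rm fix}:=\frac{L\log(1+\sqrt{L\epsilon})}{\epsilon^2}.$$

**Theorem 8 (Optimal number of simulations, see Proof B.6).** There are universal constants $c,C>0$ such that the following holds for all $L\ge2$, $B\ge2$, $0<\epsilon\le\frac1{16}$ and each budget type $\bullet\in\{\mathrm{mean},\mathrm{cap},\mathrm{fix}\}$.

1. For every instance and every score $h:\Omega\to[0,B]$ with $\max_l\mathbb E_{P_{0,l}}[h]\le1$, some valid procedure with budget $CB\,\Phi_\bullet$ has e-power at least $\mathbb E_{P_1}[\log h]-\epsilon$. In particular, this budget suffices for penalty $\epsilon$ whenever $h^*\le B$.
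2. There is an instance on two points with $h^*\le B$ for which penalty $\epsilon$ requires budget at least $cB\,\Phi_\bullet$.

For fixed $L$ and $B$, the mean, capped and fixed budgets thus have orders $\epsilon^{-1}$, $\epsilon^{-3/2}$ and $\epsilon^{-3/2}$. Once $L\ge1/\epsilon$, a fixed design needs at least order $\epsilon^{-2}$ calls per simulator, the square of what suffices on average.

In tied instances we can also identify the leading constants.

**Theorem 9 (Sharp constants, see Proof B.8).** For a tied instance with bounded $r$ and fixed $L\ge2$, as $K\to\infty$,
$$\Delta_{\rm fix}(K)\sim\frac34\,(L-1)\Big(\frac{\chi^2}{K}\Big)^{2/3},\qquad\qquad \Delta_{\rm mean}(K)\sim\frac{L\chi^2}{2K}.$$
In particular, procedure (2) is asymptotically optimal, including its constant.

The slow rate does not require identical simulators.

**Theorem 10 (Which exponent occurs, see Proof B.9).** Suppose that $P_1,P_{0,1},\dots,P_{0,L}$ have bounded densities with respect to each other, that $G>0$, and that some minimizing $w$ has only positive entries. Then, as $K\to\infty$, we have $\Delta_{\rm mean}(K)\asymp K^{-1}$ and
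$$\Delta_{\rm fix}(K)\asymp\Delta_{\rm cap}(K)\asymp\begin{cases}K^{-1}&\text{if }P_{0,1},\dots,P_{0,L}\text{ are linearly independent},\\ K^{-2/3}&\text{otherwise}.\end{cases}$$
The implied constants depend on the instance.

**Remark 11 (Up, down and nominal).** On three bins, take $P_1=(0.3,0.3,0.4)$ and the simulators $(0.5,0.3,0.2)$ and $(0.3,0.5,0.2)$. Here $\Delta_{\rm cap}(K)\asymp K^{-1}$. Adding the nominal simulator $(0.4,0.4,0.2)$ changes neither the convex hull nor $G$, but it gives $\Delta_{\rm cap}(K)\asymp K^{-2/3}$. The reason is that a valid procedure cannot take the linear relation on trust.

**Remark 12 (Learned scores).** The constructions behind Theorem 8 use only the score $h$ and the numbers $\nu_l=\mathbb E_{P_{0,l}}[h]$. They remain valid for any $h:\Omega\to[0,B]$ and any estimates of the $\nu_l$ in $[0,1]$. Training errors can therefore affect power and running time, but not the type-I error.

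## 4 A testing scenario with drifting conditions

Our lower bounds concern conditional e-variables, from which all tests in [2] are built. Whether other sequential tests escape them depends on the null hypothesis.

Suppose first that the simulators never change, and that under $H_0$ all data come from a single one of them. One can then run the martingale of [2] against each simulator and take the minimum of the $L$ wealth processes. For bounded $h^*$, this loses only $O(L/K)$ in growth rate with a fixed design. It is an e-process but in general not a supermartingale, see [18] for this distinction.

Now let the conditions drift. Round $t$ has its own configuration $(Q_t,R_t)$, and $H_0$ states that $Q_t\in\operatorname{conv}R_t$ for all $t$. For $L=1$, time-varying simulators are studied in [6]. Products of valid procedures remain test supermartingales in this scenario, and here the lower bounds apply to every test.

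**Proposition 13 (Rejection time of arbitrary tests, see Proof B.10).** In the setting of Theorem 7, consider a sequential test that has level $\alpha\in(0,1)$ under every deterministic sequence of null configurations. Suppose that it makes at most $K$ calls per round, or that it uses the same fixed design of budget $K$ in each round. If $K$ is below the capped bound or the fixed bound of Theorem 7, respectively, then its rejection time $\tau$ under the constant alternative satisfies
$$\mathbb E[\tau]\ge\frac{\log(1/\alpha)}{\mathrm{KL}(P_1\|P_0)-\epsilon}.$$

## 5 Discussion

For a finite family of null simulators and a bounded optimal score, Theorem 8 settles how far the finite-$K$ guarantee of [2] can be carried. With a bounded number of simulations per observation, the worst-case penalty rises from $K^{-1}$ to $K^{-2/3}$ as soon as there are two simulators. A random number of simulations removes this loss.

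We have not determined the sharp constant for capped budgets, and we have not counted the simulations spent on training. A continuum of nuisance parameters, where smoothness assumptions become necessary, also remains open.

# Appendix

## A Theorems

**Theorem A.1 (Reverse information projection, see [19, 20]).** If $G<\infty$, the infimum defining $G$ is attained at a mixture $P^*$. There is a version $h^*$ of $dP_1/dP^*$ with $\mathbb E_{P_{0,l}}[h^*]\le1$ for all $l$. Its e-power $G$ is maximal among nonnegative functions satisfying these constraints.

**Theorem A.2 (Kingman's bound, see [21]).** Let $(D_n)$ be a random walk with $D_0=0$, whose i.i.d. increments have mean $-m<0$ and variance $\sigma^2$. Then $\mathbb E[\sup_nD_n]\le\sigma^2/(2m)$.

We also use the inequalities of Ville and Hoeffding, Wald's identity, and
$$\log(1+x)\ge x-x^2\qquad(x\ge-\tfrac12).\tag{3}$$

## B Proofs

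**Proof B.1 (Lemma 4).** On $\{h^*(X)>0,\ N<\infty\}$, the law of the transcript under $(Q^j,R^j)$ has density $f_j(X)\Lambda^j/h^*(X)$ with respect to $\mathbb P_1$. Validity and averaging over $j$ give $\mathbb E[EF/h^*(X)]\le1$. Both $\log h^*(X)$ and $\log F$ are integrable, the latter because $|\log F|\le(N+1)\log2$. Jensen's inequality yields $\mathbb E[\log E]+\mathbb E[\log F]-G\le0$. ∎

**Proof B.2 (Theorem 5).** Fix $l$ and drop it from the notation. Put $S_n:=\sum_{i\le n}(1-a(Z_i))$ and $M_n:=\max_{0\le j\le n}S_j\in[0,n]$. Then $\tau\le n$ if and only if $Ua(X)\le1+M_n$.

1.) *Validity.* Let $X,Z_1,Z_2,\dots$ be i.i.d. with law $R_l$. Integrating $a(X)\mathbf 1\{\tau\le n\}$ over $U$ gives
$$\min(a(X),1+M_n)=1+M_n-(1-a(X)+M_n)_+.$$
The last term is the running maximum of the walk with the increment $1-a(X)$ placed in front, so it has the law of $M_{n+1}$. Since $M_{n+1}\ge M_n$, the expectation of the display is at most $1$. Now let $n\to\infty$ and use $E\le a(X)\mathbf 1\{\tau<\infty\}$.

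2.) *Cost.* Put $\rho:=e^{-\epsilon}$ and work under $\mathbb P_1$. The increments of $S$ are at most $1$ and have mean at least $1-\rho$. Hence $S_{\tau\wedge n}\le Ua(X)$, and Wald's identity gives
$$(1-\rho)\,\mathbb E[\tau\wedge n\mid X,U]\le Ua(X).$$
So $\tau<\infty$ almost surely, and $\mathbb E[\tau]\le\rho\,\mathbb E_{P_1}[h]/(2(1-\rho))$. Summing over $l$ gives the bound on $\mathbb E[N]$.

3.) *Tied instances.* Here $dP_1=\rho^{-1}a\,dP_0$. Write $\mathbb E_0$ for the expectation with $X\sim P_0$ as well. Let $D_j$ be the partial sums of the sequence $a(X)-1,\ a(Z_1)-1,\dots$. Then
$$\mathbb P_1(\tau>n)=\rho^{-1}\,\mathbb E_0\big[(a(X)-1-M_n)_+\big]=\rho^{-1}\,\mathbb E_0\Big[\big(\min_{1\le j\le n+1}D_j\big)_+\Big].$$
Reversing the order of the $n+1$ increments shows that the last positive part has the law of
$$\big(\min_{0\le j\le n}(D_{n+1}-D_j)\big)_+=\max_{0\le j\le n+1}D_j-\max_{0\le j\le n}D_j.$$
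The sum over $n$ telescopes, and Theorem A.2 gives
$$\mathbb E[\tau]=\rho^{-1}\,\mathbb E_0[\sup_jD_j]\le\frac{\rho\chi^2}{2(1-\rho)}.$$
Choosing $e^\epsilon=1+L\chi^2/(2K)$ finishes the proof. ∎

**Lemma B.3 (Cancelling tilts are hard to detect).** Let $L\ge2$ and $s>0$. Let $u_1,u_2,\dots$ be identically distributed, each independent of the past, with mean $0$, variance $\sigma^2$ and $|su_i|\le\frac12$. Let $A_i\in[L]$ be predictable. Put $\delta:=s^2\sigma^2$, $s_{j,j}:=s$, and $s_{j,l}:=-s/(L-1)$ for $l\ne j$. Define
$$\Lambda^j_n:=\prod_{i\le n}(1+s_{j,A_i}u_i),\qquad\bar\Lambda_n:=\frac1L\sum_j\Lambda_n^j,\qquad\Psi_n:=\sum_j\Big(\frac{\Lambda^j_n}{\bar\Lambda_n}-1\Big)^2.$$

a.) We have $\mathbb E[\Psi_n]\le e^{120\delta n}-1$ and $-\mathbb E[\log\bar\Lambda_n]\le(e^{120\delta n}-1)^2/L^2$.

b.) If $(A_i)$ runs cyclically through $1,\dots,L$, then $-\mathbb E[\log\bar\Lambda_{Lk}]\le(e^{480\delta k}-1)^2/(2L)$.

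*Proof.* 1.) Consider one step, with choice $A$ and outcome $u$. Primes denote values after the step, and $\mathbb E'$ is the conditional expectation given the past. Put
$$y_j:=\Lambda^j/\bar\Lambda,\qquad q_j:=y_j/L,\qquad D_j:=(y_j-1)^2.$$
Then $\bar\Lambda'=\bar\Lambda(1+\bar su)$, where
$$\bar s:=\sum_jq_js_{j,A}=\frac{s(y_A-1)}{L-1}\in[-s,s].$$
By (3),
$$-\mathbb E'[\log(\bar\Lambda'/\bar\Lambda)]\le\bar s^2\sigma^2\le4\delta D_A/L^2.\tag{4}$$

2.) Put $v:=u/(1+\bar su)=u-\bar su^2/(1+\bar su)$. Then $|\mathbb E'[v]|\le2s\sigma^2$, $\mathbb E'[v^2]\le4\sigma^2$, and
$$y_j'-y_j=\frac{sL}{L-1}\,y_j\,(\mathbf 1\{j=A\}-q_A)\,v.$$
Let $b_j:=|\mathbf 1\{j=A\}-q_A|\le1$. Since $L/(L-1)\le 2$ and $y_j\le1+\sqrt{D_j}$, we obtain
$$\mathbb E'[D_j'-D_j]\le\delta\big(8\sqrt{D_j}\,y_jb_j+16y_j^2b_j^2\big)\le48\,\delta\, b_j(1+D_j).\tag{5}$$

3.) We have $\sum_jb_j\le1+y_A\le2+\sqrt\Psi$, and hence $\sum_jb_j(1+D_j)\le\frac52(1+\Psi)$. Summing (5) over $j$ gives
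$$\mathbb E'[1+\Psi']\le(1+120\delta)(1+\Psi),$$
which proves the first claim. Since $D_A\le\Psi$, summing (4) gives
$$-\mathbb E[\log\bar\Lambda_n]\le4\delta n(e^{120\delta n}-1)/L^2.$$
This implies a.), because $x\le e^x-1$.

4.) For b.), note that $q_j$ is proportional to $\Lambda^j/\prod_i(1-su_i/(L-1))$. During one cycle this quantity changes only once, by a factor in $[\frac13,3]$. So throughout a cycle, each $q_j$ is at most $9$ times its value at the start of the cycle. Consequently the values $q_A$ sum to at most $9$ over the cycle, and for each $j$ the values $b_j$ sum to at most $10$.

By (5), the process $(1+D_j)\exp(-48\delta\sum b_j)$ is a supermartingale, where the sum runs over the steps made so far. Thus $\mathbb E[D_j]\le e^{480\delta k}-1$ at all times up to $Lk$. The $A_i$ are deterministic, so (4) gives
$$-\mathbb E[\log\bar\Lambda_{Lk}]\le4\delta k(e^{480\delta k}-1)/L,$$
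which implies b.). ∎

**Proof B.4 (Theorem 7).** Put $u:=r-1$, $s:=4\epsilon/\chi^2\le1/(2B)$ and $\delta:=s^2\chi^2=16\epsilon^2/\chi^2$. We have $|u|\le B$, $\mathbb E_{P_1}[u]=\chi^2$ and $\mathbb E_{P_1}[u^2]\le B\chi^2$. By (3),
$$\mathbb E_{P_1}[\log(1+su)]\ge s\chi^2(1-sB)\ge2\epsilon.$$
All configurations below have $Q^j=(1+su)P_0$. With $\bar\Lambda:=\sum_j\pi_j\Lambda^j$ we therefore get
$$\mathbb E[\log F]\ge2\epsilon+\mathbb E[\log\bar\Lambda].\tag{6}$$
By Lemma 4, a penalty of at most $\epsilon$ forces $-\mathbb E[\log\bar\Lambda]\ge\epsilon$.

1.) *Mean budget.* Some simulator $l$ is called at most $K/L$ times on average. Use a single configuration, with $R_l=(1+su)P_0$ and the other simulators unchanged. Wald's identity and (3) give $\epsilon\le\delta K/L$.

2.) *Capped budget.* We may assume that $K$ is an integer and, after adding calls that are ignored, that $N=K$. Use $R^j_l=(1+s_{j,l}u)P_0$ and $Q^j=R^j_j$, with the uniform prior. Lemma B.3 a.) gives $120\,\delta K\ge\log(1+L\sqrt\epsilon)$.

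3.) *Fixed budget.* Let $L'$ be the number of simulators with $k_l\le k:=\lfloor2K/L\rfloor$. Then $L'>L/2$, and so $L'\ge2$. Add ignored calls until each of these simulators is called exactly $k$ times, and list their calls cyclically. Apply the tilts of step 2.) to these $L'$ simulators only, with $L'$ in place of $L$. Lemma B.3 b.) gives $\epsilon\le(e^{480\delta k}-1)^2/L$, and hence $960\,\delta K/L\ge\log(1+\sqrt{L\epsilon})$.

Substituting the value of $\delta$ gives the three bounds. ∎

**Lemma B.5 (Betting on one coin).** Let $0<v\le\epsilon\le1$, $M\ge1$ and $D:=M\epsilon/\sqrt v$. Write $\mathbb E_\beta$ for i.i.d. signs with mean $\beta$. For some $n\le C\epsilon^{-2}\log(1+D)$, with $C$ universal, there is a function $T\ge\frac12$ of $n$ signs such that

- $\mathbb E_\beta[T]\le1$ for all $\beta\in[-1,1]$;
- $\mathbb E_\beta[T]\le1-\min(M\beta,\frac1{96})$ for all $\beta\ge\epsilon$;
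- $\mathbb E_0[\log T]\ge-v$.

*Proof.* Let $S$ be the sum of the signs. For a nondecreasing function $f$ of $|S|$ with values in $[0,\frac12]$, put $\varphi(\beta):=\mathbb E_\beta[f]$ and $T:=1+\varphi(0)-f$.

For $|\beta|<1$, the law of $|S|$ has a density proportional to $\cosh(|S|\operatorname{artanh}\beta)$ with respect to its law at $\beta=0$. This family has a monotone likelihood ratio in $|\beta|$. So $\varphi$ is even and nondecreasing on $[0,1]$, which gives the first claim. By (3), $\mathbb E_0[\log T]\ge-\mathbb E_0[f^2]$. It remains to choose $n$ and $f$.

1.) *Case $D\le1$.* Put $\kappa:=\sqrt v/24$, $n:=\lceil96D/\epsilon^2\rceil$ and $f:=\min(\frac12,\kappa S^2/n)$. Since $D\ge\sqrt\epsilon$, we have $96\le n\le 97D/\epsilon^2$. Also $\mathbb E_0[f^2]\le3\kappa^2\le v$ and $\varphi(0)\le\kappa$. We use $\min(\frac12,z)\ge z-z^2/2$ together with
$$\mathbb E_\beta[S^2/n]\ge1+n\beta^2/2,\qquad\mathbb E_\beta[S^4/n^2]\le3+6n\beta^2+n^2\beta^4\le6+6n^2\beta^4.$$
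With $y:=\kappa n\beta^2$, these give
$$\varphi(\beta)-\varphi(0)\ge y/2-3\kappa^2-3y^2\ge y/4\qquad\text{for }v/24\le y\le1/24.$$
By monotonicity, the difference is at least $\frac1{96}$ for $y\ge\frac1{24}$. For $\beta\ge\epsilon$ we have $y\ge4M\beta\ge v$, and the second claim follows.

2.) *Case $D>1$.* Put $n:=\lceil\epsilon^{-2}\max(11000,32\log D)\rceil$, $x:=n\epsilon^2$ and
$$f:=\min(\tfrac12,8M|S|/n)\,\mathbf 1\{|S|\ge n\epsilon/2\}.$$
The inequalities of Cauchy–Schwarz and Hoeffding give
$$\mathbb E_0[f^2]\le\frac{64M^2}{n^2}\sqrt{3n^2}\sqrt{2e^{-x/8}}=\frac{64\sqrt6\,vD^2e^{-x/16}}{x}\le\frac v{64}.$$
Hence $\varphi(0)\le\sqrt v/8\le\min(1,M\epsilon)/8$. For $\beta\ge\epsilon$, the event $\{S\ge n\beta/2\}$ has probability at least $1-e^{-x/8}\ge\frac12$. So $\varphi(\beta)\ge\min(\frac14,2M\beta)$, and $\varphi(\beta)-\varphi(0)\ge\min(\frac18,M\beta)$. ∎

**Proof B.6 (Theorem 8).** For part 2, take the tied instance on $\{0,1\}$ with $P_0(\{1\})=1/B$ and $P_1(\{1\})=1$. It has $\chi^2=B-1\ge B/2$, so Theorem 7 applies. A capped budget is also a mean budget, which supplies the term $L/\epsilon$ of $\Phi_{\rm cap}$.

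Part 1 for mean budgets follows from Theorem 5. We now treat the other two budgets. For arbitrary simulator laws $R$, put $\mu_l:=\mathbb E_{R_l}[h]$ and $\mu:=\max(1,\mu_1,\dots,\mu_L)$.

1.) *Reduction to coins.* Let $m:=\lfloor B/2\rfloor\ge B/4$ and $\nu_l:=\mathbb E_{P_{0,l}}[h]$. To toss coin $l$, call simulator $l$ $m$ times. Return $-1$ with probability
$$\tfrac12(1-\nu_l/B)^{-m}\prod_{i\le m}\big(1-h(Z_i)/B\big),$$
and return $+1$ otherwise. This is a probability because $(1-\nu_l/B)^m\ge1-m/B\ge\frac12$.

Under $R$, the mean $\beta_l$ of the coin satisfies
$$1-\beta_l=\Big(\frac{B-\mu_l}{B-\nu_l}\Big)^m.$$
So all coins are fair under $\mathbb P_1$. If $\mu_l\ge1$, then $1-\beta_l\le e^{-(\mu_l-1)/4}\le\mu_l^{-1/4}$. With $\beta:=\max(0,\beta_1,\dots,\beta_L)$, we get
$$\mu(1-4\beta)\le\mu(1-\beta)^4\le1.\tag{7}$$

2.) *An audit against large biases.* Fix $\gamma\in(0,1]$. We use a one-sided sequential test: a coin with tosses $Y_1,Y_2,\dots$ is *cleared* once $\sum_i(\gamma/2-Y_i)\ge16$.

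Suppose that a coin has mean $\beta\in[\gamma,1)$, and let $\lambda:=\operatorname{artanh}\beta$. Comparing power series shows $\beta\lambda\le-\log(1-\beta^2)$, so
$$\mathbb E_\beta\big[e^{\lambda(\gamma/2-Y)}\big]=e^{\lambda\gamma/2}\sqrt{1-\beta^2}\le1.$$
By Ville's inequality and (7), this coin is ever cleared with probability at most
$$e^{-16\lambda}\le(1-\beta)^8\le\mu^{-2}.$$
A coin with mean $1$ is never cleared.

An audit *passes* if it clears all coins. We use two versions.

a.) The *serial audit* clears the coins one after another, with at most $n\ge72L/\gamma$ tosses in total. Each coin's walk stays below $18$. So failure implies that the $n$ increments sum to less than $18L\le n\gamma/4$. Under $\mathbb P_1$, Hoeffding's inequality bounds the probability of this by $e^{-n\gamma^2/32}$.

b.) The *parallel audit* tosses each coin exactly $n\ge72/\gamma$ times. By the same argument for each coin, it fails under $\mathbb P_1$ with probability at most $Le^{-n\gamma^2/32}$.

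In both versions, we take the smallest admissible $n$ for which the failure bound is at most $\epsilon/\log(5L)$.

3.) *The audit factor.* Make $\lceil B\rceil$ further calls to each simulator. Let $H$ be the sum of $h(Z)/B$ over all these calls, and put $V_0:=1/(2+2H)$.

For i.i.d. $Z_0,\dots,Z_{\lceil B\rceil}\sim R_l$, the ratio $h(Z_0)/\sum_{i\ge0}h(Z_i)$, with $0/0:=0$, has mean at most $1/B$ by exchangeability. Replacing $h(Z_0)$ in the denominator by $B$ shows $\mu_l\,\mathbb E_R[1/(1+H)]\le1$. Hence $\mathbb E_R[V_0]\le1/(2\mu)$. Jensen's inequality gives $\mathbb E[\log V_0]\ge-\log(2+4L)\ge-\log(5L)$.

Let $V:=1$ if the audit passes, and $V:=V_0$ otherwise. Then $V\le1$ and $\mathbb E[\log V]\ge-\epsilon$. If $\beta\ge\gamma$, the audit passes with probability at most $\mu^{-2}$, and so
$$\mu\,\mathbb E_R[V]\le\frac1\mu+\frac{1-\mu^{-2}}2=1-\frac{(1-1/\mu)^2}2\le1.\tag{8}$$

4.) *Assembly.* Suppose that $T>0$ is computed from independent tosses and satisfies
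$$\mathbb E_R[T]\le1\ \text{ always},\qquad\mathbb E_R[T]\le1-4\beta\ \text{ if }\epsilon\le\beta<\gamma,\qquad\mathbb E[\log T]\ge-\epsilon.\tag{9}$$
Put $E:=(1-4\epsilon)\,h(X)\,T\,V$. Then
$$\mathbb E_{R_l,R}[E]\le(1-4\epsilon)\,\mu\,\mathbb E_R[T]\,\mathbb E_R[V].$$
This is at most $1$: by (7) if $\beta<\epsilon$, by (7) and (9) if $\epsilon\le\beta<\gamma$, and by (8) if $\beta\ge\gamma$.

Since $\log(1-4\epsilon)\ge-5\epsilon$, the e-power is at least $\mathbb E_{P_1}[\log h]-7\epsilon$. Replacing $\epsilon$ by $\epsilon/7$ changes $\Phi_\bullet$ by at most a constant factor. A toss costs at most $B$ calls, and $V_0$ costs at most $2BL$ calls. So it suffices to obtain (9) and the audit with $O(\Phi_\bullet)$ tosses.

a.) *Fixed budget.* Take $\gamma=1/384$ and the parallel audit. Let $T$ be the product, over all coins, of the statistic of Lemma B.5 with $M=4$ and $v=\epsilon/L$. Then (9) holds, and $D=4\sqrt{L\epsilon}$, so $T$ costs $O(\Phi_{\rm fix})$ tosses. The audit costs $O(L\log(L/\epsilon))$. This is also $O(\Phi_{\rm fix})$, since concavity gives $\Phi_{\rm fix}\ge L\epsilon^{-3/2}\log(1+\sqrt L)$.

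b.) *Capped budget with $L\ge\epsilon^{-2/3}$.* Take $\gamma=\epsilon$, $T=1$ and the serial audit. Since $\log(1/\epsilon)\le\frac32\log L$, the audit costs $O(L/\epsilon+\epsilon^{-2}\log L)$. This is $O(\Phi_{\rm cap})$, because $L\sqrt\epsilon\ge L^{1/4}$.

c.) *Capped budget with $L<\epsilon^{-2/3}$.* Take $\gamma=1/(384L)$ and the serial audit. Apply Lemma B.5, with $M=4L$ and $v=\epsilon$, to one uniformly chosen coin. A coin with the largest mean is chosen with probability at least $1/L$, so (9) holds. Here $D=4L\sqrt\epsilon$, so $T$ costs $O(\Phi_{\rm cap})$ tosses. The audit costs $O(L^2\log(1/\epsilon))=O(\epsilon^{-3/2})$, and $\Phi_{\rm cap}\ge\epsilon^{-3/2}\log(1+L)$ by concavity. ∎

**Lemma B.7 (Removing negative values).** Fix an instance with bounded $h^*$, and a bounded map $\phi:\Omega\to\mathbb R^d$. Call each simulator $k$ times. Let $\hat\vartheta_l$ be the sample mean of $\phi$ from simulator $l$, minus $\mathbb E_{P_{0,l}}[\phi]$. Let $\xi=\xi_k$ be real statistics of $X$ and these simulations such that

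1. $\sup|\xi|=O(k)$;
2. the supremum of $|\xi|$ over $\{\|\hat\vartheta\|_\infty\le3k^{-2/5}\}$ tends to $0$;
3. $\mathbb E_{R_l,R}[h^*(X)(1-\xi)]\le1$ for all $R$ and $l$.

Then
$$\Delta_{\rm fix}(Lk)\le\mathbb E[\xi]+(\tfrac12+o(1))\,\mathbb E[\xi^2]+O(1/k).$$

*Proof.* Put $\eta:=k^{-2/5}$, $\tilde E:=h^*(X)(1-\xi)$, $\mathcal G:=\{\|\hat\vartheta\|_\infty\le\eta\}$ and
$$E:=(1-2/k)\,\tilde E\,\mathbf 1_{\mathcal G}+1/k.$$
For large $k$, we have $\tilde E\ge0$ whenever $\|\hat\vartheta\|_\infty\le3\eta$, so $E>0$.

Let $\vartheta:=\mathbb E_R[\hat\vartheta]$. By Hoeffding's inequality, the event $\{\|\hat\vartheta-\vartheta\|_\infty>\eta\}$ has probability at most $p_k=2Ld\,e^{-ck^{1/5}}$, uniformly in $R$. Outside this event, $\tilde E\mathbf 1_{\mathcal G}=0$ if $\|\vartheta\|_\infty>2\eta$, and $\tilde E\mathbf 1_{\mathcal G}\le\tilde E$ if $\|\vartheta\|_\infty\le2\eta$. In both cases $\mathbb E_{R_l,R}[\tilde E\mathbf 1_{\mathcal G}]\le1+O(kp_k)$. Hence $E$ is valid for large $k$.

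Under $\mathbb P_1$, the event $\mathcal G$ is independent of $X$ and has probability at least $1-p_k$. On $\mathcal G$ we have
$$\log E\ge\log h^*(X)-\xi-(\tfrac12+o(1))\xi^2-O(1/k),$$
and elsewhere $\log E=-\log k$. Taking expectations proves the claim. ∎

**Proof B.8 (Theorem 9).** Put $u:=r-1$ and $\theta:=(\chi^2/K)^{2/3}$.

1.) *Mean budget.* The upper bound is Theorem 5. The configuration from step 1.) of Proof B.4, now with $s=L/K$, gives
$$\Delta_{\rm mean}(K)\ge\mathbb E_{P_1}[\log(1+su)]+\frac KL\,\mathbb E_{P_0}[\log(1+su)]=\frac{L\chi^2}{2K}+O(K^{-2}).$$

2.) *Fixed budget, lower bound.* By adding ignored calls, we may assume that $k_l=Kw_l$, with $\sum_lw_l=1$ and $\min_lw_l$ bounded away from zero. This multiplies $K$ by a factor that can be taken arbitrarily close to $1$. All estimates below are uniform in such $w$.

Put $t:=\theta/\chi^2$ and $e_{jl}:=\mathbf 1\{j=l\}/w_l-1$. Direct calculation gives
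$$\sum_jw_je_{jl}=0,\qquad\sum_lw_le_{jl}e_{j'l}=e_{jj'},\qquad\sum_jw_je_{jj}=\sum_{j,j'}w_jw_{j'}e_{jj'}^2=L-1.$$
Apply Lemma 4 with $\pi_j=w_j$, $R^j_l=(1+te_{jl}u)P_0$ and $Q^j=R^j_j$. Writing $\bar\Lambda:=\sum_jw_j\Lambda^j$ and $q_j:=w_j\Lambda^j/\bar\Lambda$, we have
$$F=\bar\Lambda\cdot\Big(1+t\,u(X)\sum_jq_je_{jj}\Big).$$

a.) Each $\log\Lambda^j$ is a sum of $K$ independent terms of size $O(t)$, with total mean $O(Kt^2)=o(1)$. For fixed $\eta>0$, Hoeffding's inequality gives
$$\mathbb P_1(|\log\Lambda^j|>\eta)=O\big(e^{-cK^{1/3}}\big).$$
Thus $q_j-w_j\to0$ in probability. The expected logarithm of the second factor of $F$ is therefore $t\chi^2(L-1)+o(t)=(L-1)\theta+o(\theta)$.

b.) We have $\mathbb E[\bar\Lambda]=1$. Since $Kt^2\chi^2=\sqrt\theta$,
$$\begin{aligned}\mathbb E[\bar\Lambda^2]&=\sum_{j,j'}w_jw_{j'}\prod_l(1+t^2\chi^2e_{jl}e_{j'l})^{k_l}\\&=\sum_{j,j'}w_jw_{j'}\exp\big(\sqrt\theta\,e_{jj'}\big)+O(Kt^4)\\&=1+\tfrac12(L-1)\theta+o(\theta).\end{aligned}$$
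Taylor's theorem and the bound $|\log\bar\Lambda|\le K$ give
$$-\log\bar\Lambda\le-(\bar\Lambda-1)+\tfrac12e^{2\eta}(\bar\Lambda-1)^2+K\,\mathbf 1\{\bar\Lambda<e^{-\eta}\}.$$
By a.), the last term has expectation $o(\theta)$. Letting $\eta\to0$ yields $-\mathbb E[\log\bar\Lambda]\le\frac14(L-1)\theta+o(\theta)$.

Together, a.) and b.) show that $\mathbb E[\log F]\ge\frac34(L-1)\theta-o(\theta)$.

3.) *Fixed budget, upper bound.* It suffices to treat $K=Lk$. Use Lemma B.7 with $\phi=r$, so that $\vartheta_l=\mathbb E_{R_l}[r]-1$. Let $m$ and $\hat m$ be the averages of the $\vartheta_l$ and of the $\hat\vartheta_l$. Let $\hat\sigma_l^2$ be the unbiased sample variances of $r$. Then
$$\hat S:=\sum_l(\hat\vartheta_l-\hat m)^2-\frac{L-1}{Lk}\sum_l\hat\sigma_l^2$$
is unbiased for $S:=\sum_l(\vartheta_l-m)^2$. Put
$$b:=\frac{(L-1)\theta}2,\qquad\xi:=\hat m+b+\frac{L-1}{4bL}\,\hat S.$$
Conditions 1 and 2 hold because $1/b=O(k^{2/3})$ and $\frac23<\frac45$. By the AM–GM and Cauchy–Schwarz inequalities,
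$$\mathbb E_R[\xi]\ge m+\sqrt{(1-1/L)S}\ge\vartheta_l.$$
So condition 3 follows from $(1+\vartheta_l)(1-\vartheta_l)\le1$.

Under $\mathbb P_1$ we have $\mathbb E[\xi]=b$ and $\mathbb E[(\hat m+b)^2]=O(1/k)$. Moreover, $k\hat S/\chi^2$ converges in law to a centred chi-square variable with $L-1$ degrees of freedom. The second moments converge as well, because $r$ is bounded. Therefore
$$\tfrac12\mathbb E[\xi^2]\sim\tfrac12\Big(\frac{L-1}{4bL}\Big)^2\cdot\frac{2(L-1)(\chi^2)^2}{k^2}=\frac{(L-1)^3\theta^3}{16b^2}=\frac{(L-1)\theta}4.$$
Adding $b$ gives $\frac34(L-1)\theta$. ∎

**Proof B.9 (Theorem 10).** Here $h^*$ is bounded above and away from zero. The numbers $\mathbb E_{P_{0,l}}[h^*]$ are at most $1$ and have $w$-average $1$, so they all equal $1$. Theorem 5 gives $\Delta_{\rm mean}(K)=O(K^{-1})$. For $L\ge2$, Theorem 8 gives $\Delta_{\rm fix}(K)=O(K^{-2/3})$.

Put $u:=h^*-1$. For an index $j$, let $g:=u\cdot dP_{0,j}/dP^*$ and $\sigma^2:=\mathbb E_{P_{0,j}}[u^2]$. Then $g$ is bounded and $\mathbb E_{P_1}[g]=\sigma^2$. Also $\sigma^2>0$, because $G>0$.

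1.) *The lower bound $1/K$.* Take any $j$. Let $R_j=(1+su)P_{0,j}$, leave the other simulators unchanged, and let $Q=\sum_lw_lR_l=(1+sw_jg)P^*$. Lemma 4, Wald's identity and (3) give
$$\Delta_{\rm mean}(K)\ge sw_j\sigma^2-Ks^2\sigma^2-O(s^2).$$
Now choose $s=w_j/(2K)$.

2.) *Dependent simulators.* The coefficients of a linear relation between probability measures sum to zero. Since $w$ has positive entries, there is a second weight vector $w'\neq w$ with $P_{0,w'}=P^*$. Pick $j$ with $w_j>w_j'$.

Use two equally likely configurations, with $R_j^\pm=(1\pm su)P_{0,j}$ and the other simulators unchanged. Mixing the first with $w$ and the second with $w'$ gives
$$Q^+=(1+sw_jg)P^*,\qquad Q^-=(1-sw_j'g)P^*.$$
Pad a procedure with integer cap $K$ so that it calls simulator $j$ exactly $K$ times. With $\bar\Lambda:=\frac12(\Lambda^++\Lambda^-)$ and $q:=\Lambda^+/(2\bar\Lambda)$, we have
$$F=\bar\Lambda\cdot\Big(1+s\,g(X)\big(qw_j-(1-q)w_j'\big)\Big).$$
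Let $s=cK^{-2/3}$. Lemma B.3 a.), with $L=2$ and $A_i\equiv1$, shows that $q\to\frac12$ in mean square and that $-\mathbb E[\log\bar\Lambda]=O(K^2s^4)$. Hence
$$\Delta_{\rm cap}(K)\ge\tfrac12s\sigma^2(w_j-w_j')-o(s)-O(K^2s^4).$$
Since $K^2s^4=c^3s$, a small constant $c$ gives a lower bound of order $K^{-2/3}$.

3.) *Independent simulators.* The bounded densities $dP_{0,l}/dP^*$ have an invertible Gram matrix in $L^2(P^*)$. So there are bounded functions $\psi_1,\dots,\psi_L$ with $\mathbb E_{P_{0,l}}[\psi_j]=\mathbf 1\{l=j\}$.

Use Lemma B.7 with $\phi=(h^*,\psi_1,\dots,\psi_L)$, with coordinates indexed by $0,\dots,L$. Let $\hat S$ be $\|\hat\vartheta\|_2^2$ minus $1/k$ times the sum of the unbiased sample variances of all entries. It is unbiased for $\|\vartheta\|_2^2$. Define $\xi$ by
$$h^*(X)(1-\xi)=h^*(X)-\sum_{j=1}^L\hat\vartheta_{j,0}\,\psi_j(X)-\hat S.$$
Under $(R_l,R)$, the right-hand side has expectation
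$$1-\sum_{j=1}^L\vartheta_{j,0}\,\vartheta_{l,j}-\|\vartheta\|_2^2\le1,$$
which is condition 3. Conditions 1 and 2 hold because $1/h^*$ is bounded. Finally, $\mathbb E[\xi]=0$ and $\mathbb E[\xi^2]=O(1/k)$, so $\Delta_{\rm fix}(K)=O(1/K)$.

The remaining claims follow from $\Delta_{\rm fix}\ge\Delta_{\rm cap}\ge\Delta_{\rm mean}$. ∎

**Proof B.10 (Proposition 13).** In every round, independently, draw a configuration from the prior in step 2.) or step 3.) of Proof B.4, and pad the calls as described there. The resulting law $\bar{\mathbb P}$ is a mixture of null sequences, so $\bar{\mathbb P}(\tau<\infty)\le\alpha$.

Given the past, the Kullback–Leibler divergence of $\mathbb P_1$ from $\bar{\mathbb P}$ in one round equals $G-\mathbb E[\log F\mid\text{past}]$. By (6), Lemma B.3 and the assumption on $K$, this is less than $G-\epsilon$. In particular, $G>\epsilon$. The chain rule and the data processing inequality give
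$$(G-\epsilon)\,\mathbb E[\tau\wedge n]\ge\mathrm{kl}\big(\mathbb P_1(\tau\le n),\,\bar{\mathbb P}(\tau\le n)\big),$$
where $\mathrm{kl}$ is the binary relative entropy. If $\mathbb E[\tau]=\infty$, there is nothing to prove. Otherwise $\mathbb P_1(\tau\le n)\to1$, and the lower limit of the right-hand side is at least $\log(1/\alpha)$. ∎
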